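# The Capacity of AWGN Broadcast Channels with Acyclic Receiver Message Side Information: Explicit for Two Noise Levels, Uncomputable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies scalar AWGN broadcast channels with any number of receivers, where (i) each receiver requests one private message and (ii) the graph recording which messages the receivers know a priori is acyclic. Index coding on such a graph is trivial. We classify these channels by the number of distinct noise variances. For two variances, we give the capacity region in closed form. For three, we prove that it is uncomputable when the number of receivers is unrestricted: for any fixed rational power and any three fixed distinct rational variances, no algorithm approximates the weighted sum capacity of every such channel to a prescribed accuracy. The proof shows that codes meeting an explicit outer bound must divide each superposition layer into orthogonal subspaces. The divisions of different layers need not commute, and this allows a reduction from MIP\* = RE.

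## I. Introduction

We ask whether the capacity region of additive white Gaussian noise broadcast channels (AWGN BCs) with acyclic receiver message side information can be determined for an arbitrary number of receivers.

### A. Background

Without side information, the scalar AWGN BC is completely understood. Superposition coding [1] is optimal for any number of receivers [2].

Receivers often hold some messages in advance, for example from a cache or an earlier transmission. The capacity region is then known when every receiver wants every message [3], and for two receivers with arbitrary requests [4]. For three receivers with private messages, Yoo, Liu and Xue [5] found it to within a constant gap. Asadi, Ong and Johnson [6] sorted the 64 configurations into eight groups and solved six of the groups. They later reached 52 configurations [7], and Sima and Chen [8] concurrently solved 46. Each group in [6] is built on a *group leader*, in which receivers know only messages of stronger receivers.

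With many receivers there is an evident obstacle. The problem contains index coding [9], where comparing the optimal rate with a threshold is undecidable [10]. This obstacle requires cycles, because on an acyclic graph it is optimal to send the messages one after another. Acyclic graphs, which include all group leaders, therefore isolate the difficulty caused by the Gaussian channel. They are the natural place to look for a general formula.

### B. Existing Results and Contributions

We determine how many noise levels such a formula can accommodate.

- For two noise levels, we find the capacity region for every acyclic graph (Theorem 1).
- For any three distinct noise levels, we turn each finite system of orthogonality constraints on subspaces into an acyclic channel. An explicit weighted sum-rate bound is tight exactly when the constraints can be met with arbitrarily small error (Theorem 2).
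- Consequently, no algorithm approximates the capacity regions of all acyclic channels with three fixed rational noise levels (Theorem 3).

Our schemes combine dirty paper coding [11] with multiplexing, as in [7], [8] and in the piggyback schemes for cache-aided broadcasting [12], [13].

The closest work to Theorem 3 is that of Wydaeghe [14], who proved uncomputability for Gaussian interference channels and relay networks. We take from it the idea of connecting orthogonal signal subspaces to the theorem MIP\* = RE [15]. There, separate senders supply separate signals, and chosen cross gains drive them into subspaces. Here one encoder may mix all messages arbitrarily, and every receiver observes the same codeword.

Our main technical contribution is to show that side information alone forces the same structure. Lemma 4 splits an optimal codeword into nearly independent summands. Lemma 5 confines the summands to subspaces through the equality case of the Gaussian Poincaré inequality. Studying good codes through their estimation error follows [16], [17], and replacing them by Gaussian vectors follows [18].

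## II. AWGN BC with Side Information

There are $K$ receivers and $K$ independent uniform messages. Receiver $k$ requests $M_k$, of rate $R_k$ nats per channel use. The codeword $X\in\mathbb R^n$ is a function of the messages, with $E|X|^2\le nP$. Each receiver observes $X$ plus i.i.d. Gaussian noise, whose positive variance we call its *noise level*.

Receiver $k$ knows $M_j$ for $j\in\mathcal O_k$. The side information graph has an arc $(k,j)$ for each such $j$. Throughout, this graph has no directed cycle.

The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing average error probability. We write $R(J)=\sum_{k\in J}R_k$ and $C(x)=\frac12\ln(1+x)$. The trace of a square matrix divided by its dimension is denoted by $\tau$.

## III. Problem Classification

We classify channels by the number of distinct noise levels. With one level $N$, every receiver can decode every message, and the only constraint is $\sum_kR_k\le C(P/N)$. We solve the two-level class in full. Within the three-level class, we study the following family.

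An *orthogonality system* $\mathcal S$ consists of a finite set $V$, partitioned into nonempty *layers* $V_1,\dots,V_L$, and a set of *conflicts*. A conflict is a pair of elements from different layers.

An *arrangement* of dimension $d$ assigns to each $v\in V$ an orthogonal projection $\Pi_v$ on $\mathbb R^d$, possibly zero, such that $\sum_{v\in V_\ell}\Pi_v=I$ for every $\ell$. Its *overlap* is the sum of $\tau(\Pi_u\Pi_v)$ over all conflicts $\{u,v\}$. The overlap is zero exactly when conflicting elements have orthogonal ranges.

Let $\mathcal T(\mathcal S)$ be the set of limits of $(\tau(\Pi_v))_{v\in V}$ along sequences of arrangements, of any dimensions, whose overlap tends to zero. This set may be empty.

Fix $N_1<N_2<N_3$. For $v\in V_\ell$, let $K_v$ be the set of elements in earlier layers that do not conflict with $v$. The *channel of $\mathcal S$* has three receivers for each $v$, listed in Table I. Its graph is acyclic, and each receiver knows only messages of receivers at least as strong as itself.

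**Table I. The receivers associated with $v\in V$**

| Receiver | Noise level | Requests | Knows |
|---|---|---|---|
| $(v,1)$ | $N_1$ | $M_{v,1}$ | nothing |
| $(v,2)$ | $N_2$ | $M_{v,2}$ | $M_{v,1}$, and $M_{u,1},M_{u,2}$ for all $u\in K_v$ |
| $(v,3)$ | $N_3$ | $M_{v,3}$ | $M_{v,1},M_{v,2}$ |

## IV. Transmission Schemes

We first describe a layered scheme and use it for two noise levels. We then apply it to the channels of Table I, and finally deduce uncomputability.

Choose an arrangement of dimension $d$ and powers $P=q_0\ge q_1\ge\dots\ge q_L=0$. Put
$$P_\ell=q_{\ell-1}-q_\ell,\qquad c_\ell(N)=C(q_{\ell-1}/N)-C(q_\ell/N).$$
Treat $d$ channel uses as one symbol. For $v\in V_\ell$, let $X_v\sim\mathcal N(0,P_\ell\Pi_v)$, independently over $v$. Let $S_\ell$ be the sum of the $X_u$ in layers before $\ell$. With $N_{\max}$ the largest noise level, define
$$U_v=X_v+\alpha_\ell\Pi_vS_\ell,\qquad \alpha_\ell=\frac{P_\ell}{q_{\ell-1}+N_{\max}}. \tag{1}$$

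Subcodebook $v$ consists of i.i.d. $U_v$-codewords, grouped into bins of rate slightly above $I(U_v;S_\ell)/d$. Each bin is labelled by a tuple of messages. The encoder goes through $V$ in layer order and selects, from the required bin, a codeword jointly typical with those already selected. It sends $\sum_vX_v$.

By the covering and packing lemmas [19], [20], a decoder with observation $O$ recovers the selected codeword if the part of the label that it does not know has rate below
$$\big[h(X_v)-h(U_v\mid O)\big]/d. \tag{2}$$
Entropies here are taken in the range of $\Pi_v$. Two evaluations of (2) are standard:

- **(D1)** An output of noise level $N_{\max}$ gives $\tau(\Pi_v)c_\ell(N_{\max})$, by Costa's calculation [11].
- **(D2)** An output of noise level $N$, together with $\Pi_vS_\ell$, gives $\tau(\Pi_v)c_\ell(N)$.

### A. Deriving the Capacity for Two Noise Levels

Let the levels be $N_1<N_2$, and let $B$ be the set of receivers at level $N_2$. Here $d=1$ suffices. Each receiver in $B$ gets a layer, which also carries pieces of the messages it knows to the stronger receivers. We time-share over the orders of the layers.

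For $J\subseteq B$, put $\bar J=J\cup\bigcup_{j\in J}\mathcal O_j$. Define
$$\varphi(r)=C\Big(\frac{N_2}{N_1}(e^{2r}-1)\Big),$$
so that $\varphi(C(q/N_2))=C(q/N_1)$.

**Theorem 1.** *For two noise levels and any acyclic side information graph, $\mathcal C$ is the set of nonnegative tuples with $R(B)\le C(P/N_2)$ and*
$$\sum_{k\notin\bar J}R_k\le\varphi\big(C(P/N_2)-R(J)\big)\qquad\text{for all }J\subseteq B. \tag{3}$$

*Proof:* See the appendix. ∎

### B. Characterizing a Face of the Capacity Region for Three Noise Levels

For the channel of $\mathcal S$, label the bins of subcodebook $v$ by $(M_{v,1},M_{v,2},M_{v,3})$. Dirty paper coding is tuned to $N_3$, so it cannot also remove the interference at level $N_2$. Receiver $(v,2)$ cancels the earlier codewords that it can decode. The remaining ones must lie outside its subspace.

Put $r_{\ell,i}=\sum_{v\in V_\ell}\sum_{j=i}^3R_{v,j}$, and define the weighted sum rate
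$$\Phi(R)=\sum_{\ell=0}^{L}\sum_{i=2}^{3}\Big[(q_\ell+N_i)\sum_{m\le\ell}r_{m,i}+(q_\ell+N_1)\sum_{m>\ell}r_{m,1}\Big]. \tag{4}$$
Let $\Phi^*$ be the value of (4) when
$$r_{\ell,i}=c_\ell(N_i)\qquad\text{for all }\ell\text{ and }i=1,2,3. \tag{5}$$

**Theorem 2.** *Let $0<N_1<N_2<N_3$ and $P=q_0>q_1>\dots>q_L=0$, with $q_1\le N_2-N_1$. For the channel of any orthogonality system $\mathcal S$:*

*(a) Every $R\in\mathcal C$ satisfies $\Phi(R)\le\Phi^*$, with equality if and only if (5) holds.*

*(b) The image of the face $\{R\in\mathcal C:\Phi(R)=\Phi^*\}$ under the map*
$$R\mapsto\Big(\frac{R_{v,2}}{c_\ell(N_2)-c_\ell(N_3)}\Big)_{1\le\ell\le L,\ v\in V_\ell}$$
*is exactly $\mathcal T(\mathcal S)$. In particular, $\max_{\mathcal C}\Phi=\Phi^*$ if and only if $\mathcal S$ has arrangements of arbitrarily small overlap.*

*Proof:* See the appendix. ∎

The $q_\ell$ are free parameters, so the condition on $q_1$ places no restriction on the channel.

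As an example, take one layer for each row and each column of a $3\times3$ array. The elements of a layer are its fillings by $\pm1$, with product $+1$ for a row and $-1$ for a column. Two fillings conflict if they disagree in a cell. The whole array cannot be filled consistently, so commuting projections, which correspond to ordinary time division in every layer, have overlap at least one. The Mermin–Peres square [21] gives an arrangement of dimension four with overlap zero. This 72-receiver channel therefore attains $\Phi^*$ by dividing blocks of four channel uses along different bases in different layers.

### C. Demonstrating the Uncomputability for Three Noise Levels

We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen [15], in the form recorded in [14, Theorem 5 and the discussion after it]. From a Turing machine one can compute a two-player game, with finite question and answer sets, that has the following properties.

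- If the machine halts, there are projective measurements $(A_{x,a})_a$ and $(B_{y,b})_b$ on some $\mathbb R^d$ with $A_{x,a}B_{y,b}=0$ whenever $(a,b)$ loses on a question pair $(x,y)$ of positive probability.
- If it does not halt, then for all projective measurements in every finite dimension, answering with probabilities $\tau(A_{x,a}B_{y,b})$ wins with probability at most $1/2$.

**Theorem 3.** *Fix rational numbers $P>0$ and $0<N_1<N_2<N_3$. No algorithm takes as input an acyclic side information graph of arbitrary size, an assignment of these levels to its receivers, positive rational weights $w_k$ and a rational $\varepsilon>0$, and returns $\max_{R\in\mathcal C}\sum_kw_kR_k$ to within $\varepsilon$. This holds even if each receiver knows only messages of receivers at least as strong as itself.*

*Proof:* Given a machine, form a system $\mathcal S$ with one layer for each question of each player, and one element for each answer. The conflicts are the losing answer pairs on question pairs of positive probability. If the machine halts, some arrangement has overlap zero. Otherwise every arrangement has overlap at least $1/2$, since the overlap bounds the losing probability from above.

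Choose rational $q_\ell$ as in Theorem 2. Then $\Phi$ has positive rational weights, $\Phi^*$ is computable, and $\max_{\mathcal C}\Phi<\Phi^*$ exactly when the machine does not halt.

Suppose the algorithm existed. Run the machine and, in parallel, approximate $\Phi^*-\max_{\mathcal C}\Phi$ with increasing accuracy. Eventually either the machine halts or the difference is certified to be positive. This decides the halting problem. ∎

## V. Conclusion

For AWGN BCs with private messages and acyclic side information, we have found the capacity region when there are two noise levels, and shown that no algorithm approximates it in general when there are three. Thus no formula that can be generated from the graph and evaluated numerically extends the three-receiver results to all group leaders. The cause is the geometry of the signal space, since the underlying index coding problems are trivial.

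Theorem 3 uses an unbounded number of receivers. It does not settle computability for a fixed small number, and it does not exclude constant-gap approximations.

## Appendix

We set up notation, prove five lemmas, and then prove Theorems 1 and 2.

All objects depend on the blocklength $n$, and limits are taken as $n\to\infty$. For random vectors in $\mathbb R^n$, put $\langle u,v\rangle=E[u^{\mathsf T}v]/n$ and $\|u\|^2=\langle u,u\rangle$. For random $n\times n$ matrices, put $\|D\|^2=E\tau(D^{\mathsf T}D)$. We write $u\approx v$ if $\|u-v\|\to0$. A *signal* is a random vector whose norm stays bounded. The symbols $Z,Z',Z_1,\dots$ denote fresh independent standard Gaussian vectors.

For a signal $\xi$ and a random variable $F$, let $Y_\gamma=\xi+Z/\sqrt\gamma$ and $i_n(\gamma)=I(\xi;Y_\gamma\mid F)/n$. By [16] and [22],
$$i_n'(\gamma)=\tfrac12\|\xi-E[\xi\mid F,Y_\gamma]\|^2,\qquad i_n''(\gamma)=-\tfrac12\|\mathrm{Cov}(\xi\mid F,Y_\gamma)\|^2. \tag{6}$$
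We use the second identity only for signals that are bounded for each $n$.

The functions $i_n$ are concave and uniformly Lipschitz. We pass to a subsequence along which each of the finitely many such functions that we use converges. The limit is the *profile of $\xi$ given $F$*. We use three elementary facts.

- If the profile is differentiable at $\gamma_0>0$ and $\gamma_n\to\gamma_0$, then $i_n'(\gamma_n)$ tends to its derivative, by concavity.
- Independent observations at $\gamma$ and $\delta$ are equivalent to one observation at $\gamma+\delta$.
- Adjoining $F'$ to $F$ leaves the profile unchanged if $I(\xi;F'\mid F)=o(n)$. Indeed, $ni_n$ decreases by $I(F';Y_\gamma\mid F)\le I(F';\xi\mid F)$.

Call $\xi$ *$(p,t)$-white given $F$* if $\|\xi\|^2\to p$ and its profile given $F$ equals $C(p/t)$ at $\gamma=1/t$. Given the first condition, the second says that the conditional divergence of $\xi+\sqrt tZ$ from $\mathcal N(0,(p+t)I)$ is $o(n)$. By data processing, whiteness persists when $t$ increases. Talagrand's inequality [23], $W_2^2(\mu,\mathcal N(0,\sigma^2I))\le2\sigma^2D(\mu\,\|\,\mathcal N(0,\sigma^2I))$, applied conditionally on $F$, gives a coupling with
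$$\xi+\sqrt tZ\approx G,\qquad G\sim\mathcal N(0,(p+t)I)\text{ independent of }F. \tag{7}$$

Every $R\in\mathcal C$ is the limiting rate tuple of a sequence of codes with vanishing error probability. For such a sequence and a set $S$ of messages, let $f_S$ be the profile of $X$ given those messages.

**Lemma 1.** *(a) The function $(e^{2f_S(\gamma)}-1)/\gamma$ is nonincreasing and at most $P$.*

*(b) Let $S\subseteq S'$ and $J\subseteq S'\setminus S$. If every receiver in $J$ has noise level at least $1/\gamma$ and knows only messages in $S'$, then $R(J)\le f_S(\gamma)-f_{S'}(\gamma)$.*

*Proof:* Part (a) is the conditional entropy power inequality together with the power constraint, as in [2].

For (b), take an observer who holds $Y_\gamma$ and the messages in $S'\setminus J$. By acyclicity, it can imitate the receivers in $J$ one at a time, each after those whose messages it needs. Fano's inequality gives $R(J)\le f_{S'\setminus J}(\gamma)-f_{S'}(\gamma)$, and $f_{S'\setminus J}\le f_S$. ∎

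**Lemma 2 (Replacement).** *(a) Signals $\xi\approx\xi'$ have the same profile given $F$.*

*(b) Let $\zeta$ be a signal, let $\xi$ be $(p,t_0)$-white given $(F,\zeta)$, and let $\Pi$ be a projection determined by $F$. For $t>t_0$,*
$$h(\zeta+\Pi\xi+\sqrt tZ\mid F)=h(\zeta+\sqrt p\,\Pi Z'+\sqrt tZ\mid F)+o(n).$$

*Proof:* (a) The vector $\xi'+\sqrt tZ+\sqrt\varepsilon Z'$ is the sum of $\xi+\sqrt tZ$ and $\xi'-\xi+\sqrt\varepsilon Z'$. These have independent noises, and the second carries at most $n\|\xi-\xi'\|^2/(2\varepsilon)=o(n)$ nats about $(\xi,\xi')$. Hence the profile of $\xi'$ at $1/(t+\varepsilon)$ is at most that of $\xi$ at $1/t$. Let $\varepsilon\to0$, and exchange $\xi$ and $\xi'$.

(b) Write the noise as $\sqrt{t_0}\,\Pi Z_1+\sqrt{t_0}(I-\Pi)Z_2+\sqrt{t-t_0}\,Z_3$. By (7) and part (a), we may replace $\xi+\sqrt{t_0}Z_1$ by a Gaussian vector independent of $(F,\zeta)$. What is then added to $\zeta$ is conditionally Gaussian with covariance $p\Pi+tI$. ∎

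**Lemma 3 (Stability).** *Suppose the profile $f$ of $\xi$ given $F$ is differentiable at $\gamma_0>0$. Let $\gamma_n\to\gamma_0$ and $Y=Y_{\gamma_n}$. If $Q$, which may depend on $Y$, satisfies $I(\xi;Q\mid F,Y)=o(n)$, then $E[\xi\mid F,Y,Q]\approx E[\xi\mid F,Y]$.*

*Proof:* Let $Y'=\xi+Z'/\sqrt\delta$. Then
$$
\begin{aligned}
n\big[i_n(\gamma_n+\delta)-i_n(\gamma_n)\big]&=I(\xi;Y'\mid F,Y)\\
&\le o(n)+I(\xi;Y'\mid F,Y,Q)\\
&\le o(n)+\tfrac{n\delta}2\|\xi-E[\xi\mid F,Y,Q]\|^2.
\end{aligned}
$$
Let $n\to\infty$ and then $\delta\to0$. The squared error with $Q$ has lower limit at least $2f'(\gamma_0)$. By (6), this is the limit of the squared error without $Q$. The difference of the two errors is the squared distance between the two estimates. ∎

For discrete $A=(A_1,\dots,A_m)$, let $\mathrm{TC}(A\mid F)=\sum_jH(A_j\mid F)-H(A\mid F)$. Let $A_{-j}$ be $A$ with $A_j$ removed.

**Lemma 4 (Additivity).** *Let $\xi$ be a function of $(F,A)$ whose profile $f$ given $F$ is differentiable at $\gamma_0>0$. Suppose that $\mathrm{TC}(A\mid F)$ and $\mathrm{TC}(A\mid F,Y_{\gamma_0})$ are both $o(n)$. Then the profile $f_j$ of $\xi$ given $(F,A_j)$ is differentiable at $\gamma_0$. Moreover, for $\gamma_n\to\gamma_0$ and $Y=Y_{\gamma_n}$, the vectors $u_j=E[\xi\mid F,Y,A_j]-E[\xi\mid F,Y]$ satisfy*
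$$E[u_j\mid F,Y,A_{-j}]\approx0,\qquad \xi-E[\xi\mid F,Y]\approx\sum_ju_j.$$

*Proof:* We have
$$\mathrm{TC}(A\mid F,Y_\gamma)=\mathrm{TC}(A\mid F)+I(A;Y_\gamma\mid F)-\sum_jI(A_j;Y_\gamma\mid F). \tag{8}$$
After division by $n$, this converges locally uniformly to $\sum_jf_j-(m-1)f$. The limit is nonnegative and vanishes at $\gamma_0$. In particular, $\mathrm{TC}(A\mid F,Y)=o(n)$.

The concave function $\sum_jf_j$ touches $(m-1)f$ from above at $\gamma_0$. It is therefore differentiable there, with the same derivative, and each concave summand is differentiable there too. With $e=\xi-E[\xi\mid F,Y]$, identity (6) gives
$$\sum_j\|u_j\|^2=\|e\|^2+o(1). \tag{9}$$

Draw $Q$ from the conditional law of $A_{-j}$ given $(F,Y,A_j)$, using fresh randomness. Then
$$I(\xi;Q\mid F,Y)\le I(A_j;A_{-j}\mid F,Y)=o(n).$$
Lemma 3 gives $E[u_j\mid F,Y,Q]=E[e\mid F,Y,Q]\approx0$. The left side has the same law as $E[u_j\mid F,Y,A_{-j}]$, which proves the first claim.

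It follows that $\langle u_i,u_j\rangle\to0$ for $i\ne j$. Since $\langle e,u_j\rangle=\|u_j\|^2$, equation (9) now gives $\|e-\sum_ju_j\|\to0$. ∎

**Lemma 5 (Rigidity).** *Let $a,b$ be signals that, for each $n$, are bounded and take finitely many values given $W$. Suppose that $\xi=a+b$ is $(p,t_*)$-white given $W$, with $p>0$, and that for some $\theta>t_*$,*
$$I(a;b\mid W)=o(n),\qquad I(a;b\mid W,\xi+\sqrt\theta Z)=o(n),\qquad E[a\mid W,b]\approx0.$$
*Draw $Q$ from the conditional law of $b$ given $(W,a)$, using fresh randomness. Then $a\approx\Pi\xi$ for an orthogonal projection $\Pi$ determined by $(W,Q)$.*

*Proof:* We show that the best estimates of $a$ and $b$ meet the Gaussian Poincaré inequality with asymptotic equality.

*Choice of noise level.* Let $g_n$ be the sum of the functions $i_n$ of $a$ and of $b$, both given $W$. By (8) and whiteness, its limit is at least $C(p\gamma)$ near $\gamma_0=1/\theta$, with equality at $\gamma_0$. Hence every small symmetric second difference of the limit at $\gamma_0$ is at least that of $C(p\gamma)$. Let the step size tend to zero slowly with $n$. The mean value theorem gives $\gamma_n\to\gamma_0$ with
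$$g_n''(\gamma_n)\ge-\frac{p^2}{2(1+p\gamma_0)^2}-o(1).$$

Put $t=1/\gamma_n$ and $\kappa=p/(p+t)$. Let $\hat a$ and $\Sigma_a$ be the conditional mean and covariance of $a$ given $(W,a+\sqrt tZ)$. Define $\hat b$ and $\Sigma_b$ likewise, with the same $Z$. By (6),
$$\big(\|\Sigma_a\|^2+\|\Sigma_b\|^2\big)/t\le\kappa^2t+o(1). \tag{10}$$

*An identity for the estimates.* Put $Y=\xi+\sqrt tZ$. By whiteness and (6), the estimate $\kappa Y$ has asymptotically minimal error, so $E[\xi\mid W,Y]\approx\kappa Y$. Lemma 4 with $A=(a,b)$ then gives
$$E[a\mid W,b,a+\sqrt tZ]+E[b\mid W,a,b+\sqrt tZ]\approx\kappa Y.$$
It also shows that the profiles of $a$ and $b$ given $W$ are differentiable at $\gamma_0$. By Lemma 3, the two terms on the left are $\approx\hat a$ and $\approx\hat b$. Thus
$$\hat a+\hat b\approx\kappa(a+b+\sqrt tZ),\qquad E[\hat a\mid W,b]\approx E[a\mid W,b]\approx0. \tag{11}$$

For fixed $(W,a)$, expand $\hat a$ in Hermite polynomials of $Z$:
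$$\hat a=\bar a+\kappa\sqrt t\,\Lambda_aZ+r_a,$$
where $r_a$ contains the terms of degree at least two. The Jacobian of $\hat a$ in $Z$ is $\Sigma_a/\sqrt t$. Therefore $\Lambda_a=E[\Sigma_a\mid W,a]/(\kappa t)$, which is positive semidefinite. Expand $\hat b$ in the same way. Comparing degrees zero and one in (11) gives
$$\bar a-\kappa a\approx-(\bar b-\kappa b),\qquad \Lambda_a+\Lambda_b\approx I. \tag{12}$$
In the first relation, the right side is a function of $(W,b)$. By (11), the left side has conditional mean $\approx0$ given $(W,b)$. Hence $\bar a\approx\kappa a$ and $\bar b\approx\kappa b$.

*Linearity.* Since $\|\hat a\|^2=\langle\hat a,a\rangle=\langle\bar a,a\rangle$, we obtain $\|\hat a-\bar a\|^2=\kappa(1-\kappa)\|a\|^2+o(1)$. The same holds for $b$. Also $\langle a,b\rangle\to0$, so $\|a\|^2+\|b\|^2\to p$. As $(1-\kappa)p=\kappa t$,
$$\|\hat a-\bar a\|^2+\|\hat b-\bar b\|^2=\kappa^2t+o(1). \tag{13}$$
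The mean squared Jacobian gives weight $k$ to the Hermite terms of degree $k$. Thus
$$\|\Sigma_a\|^2/t\ge\|\hat a-\bar a\|^2+\|r_a\|^2,$$
and likewise for $b$. Comparing (10) with (13) gives $r_a\approx r_b\approx0$. Equation (13) then gives $\|\Lambda_a\|^2+\|\Lambda_b\|^2\to1$. With (12), this yields $E\tau(\Lambda_a\Lambda_b)\to0$.

*The projection.* In an eigenbasis of $\Lambda_b$, let $\mu\ge0$ be an eigenvalue and $\lambda\ge0$ the corresponding diagonal entry of $\Lambda_a$. Considering $\mu\le\lambda$ and $\mu>\lambda$ separately gives
$$\operatorname{dist}(\mu,\{0,1\})\le|\lambda+\mu-1|+\sqrt{\lambda\mu}.$$
Let $\Pi'$ be the spectral projection of $\Lambda_b$ for eigenvalues below $1/2$. Squaring and averaging shows that $\Lambda_b\approx I-\Pi'$, so $\Lambda_a\approx\Pi'$.

The matrix $\Pi'$ is a function of $(W,b)$. Let $\Pi$ be the same function of $(W,Q)$. Since $(W,a,Q)$ and $(W,a,b)$ have the same law, $\Lambda_a\approx\Pi$, and so $\Lambda_b\approx I-\Pi$. The expansions now give
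$$(I-\Pi)\hat a\approx\kappa(I-\Pi)a,\qquad \Pi\hat b\approx\kappa\Pi b.$$

We have $I(a,b;Q\mid W)=I(a;b\mid W)=o(n)$. By Lemma 3, adjoining $Q$ changes $\hat a$ and $\hat b$ negligibly. The orthogonality principle therefore gives $\langle a-\hat a,(I-\Pi)\hat a\rangle\to0$, that is, $\kappa(1-\kappa)\|(I-\Pi)a\|^2\to0$. In the same way $\Pi b\approx0$. Hence $a\approx\Pi(a+b)$. ∎

### Proof of Theorem 1

*Achievability.* Let $R$ satisfy the stated inequalities. Use one layer for each $j\in B_0=B\cup\{0\}$. Put $r_j=R_j$ for $j\in B$, and $r_0=C(P/N_2)-R(B)$.

For any order of the layers, choose the powers so that layer $j$ supports rate $r_j$ under (D1). Under (D2) at level $N_1$, it then supports
$$b_j=\varphi(r(I)+r_j)-\varphi(r(I)),$$
where $I$ is the set of later layers. The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi'\ge1$. So $b_j\ge r_j$, and these vectors $b$ are the vertices of the base polytope of the polymatroid with rank function $\rho(I)=\varphi(r(I))$. Time sharing over orders gives every base.

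Say that layer $j\in B$ *may carry* the messages in $\{j\}\cup\mathcal O_j$, and that layer $0$ may carry all messages. For a nonempty set $T$ of messages, let $\Gamma(T)$ be the set of layers that may carry some member of $T$. With $J=B\setminus\Gamma(T)$, the set $T$ is disjoint from $\bar J$. Thus (3) gives $R(T)\le\rho(\Gamma(T))$.

By Rado's theorem for polymatroids [24], this condition for all $T$ guarantees a base $b$ and numbers $y_{jk}\ge0$, zero unless $j$ may carry $k$, such that
$$\sum_jy_{jk}=R_k,\qquad \sum_ky_{jk}\le b_j.$$

Transmit over many blocks, and split each block of $M_k$ into pieces of rates $y_{jk}$. In block $i$, the label of layer $j$ consists of:

- the whole $i$th block of $M_j$, if $j\ne0$;
- piece $y_{jk}$ of the $(i+1)$th block of $M_k$, for every $k\ne j$.

One initial block, with dummy current messages, starts the process at negligible cost. Under time sharing, each piece of $M_j$ is divided among the orders in proportion to their durations. The other pieces fill the remaining room in layer $j$, which is nonnegative in every order because $y_{jj}\le r_j$.

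Receiver $j\in B$ knows its whole label except $M_j$, and decodes by (D1). A receiver at level $N_1$ enters block $i$ knowing all current pieces except those of rates $y_{jj}$. Its unknown rate in layer $j$ is $\sum_ky_{jk}\le b_j$, so it decodes the layers in order by (D2). An arbitrarily small reduction of the rates makes the decoding conditions strict.

*Converse.* Lemma 1(b) gives $R(B)\le C(P/N_2)$, together with
$$R(J)\le C(P/N_2)-f_{\bar J}(1/N_2),\qquad \sum_{k\notin\bar J}R_k\le f_{\bar J}(1/N_1).$$
Lemma 1(a) gives $f_{\bar J}(1/N_1)\le\varphi(f_{\bar J}(1/N_2))$, and (3) follows. ∎

### Proof of Theorem 2

Put $\gamma_i=1/N_i$ and $A_v=(M_{v,1},M_{v,2},M_{v,3})$. For $S\subseteq V$, let $f_S$ now denote the profile of $X$ given $A_S=(A_v)_{v\in S}$. Write $V_{\le\ell}$, $V_{<\ell}$ and $V_{>\ell}$ for unions of layers.

**The outer bound.** Fix $\ell$, and write $f_{V_{\le\ell}}(\gamma_1)=C(q\gamma_1)$ with $0\le q\le P$. For $i=2,3$, Lemma 1 gives
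$$\sum_{m>\ell}r_{m,1}\le C(q\gamma_1),\qquad \sum_{m\le\ell}r_{m,i}\le C(P\gamma_i)-f_{V_{\le\ell}}(\gamma_i)\le C(P\gamma_i)-C(q\gamma_i). \tag{14}$$
Insert these bounds in the $(\ell,i)$ term of (4). The derivative of the result in $q$ is
$$\frac12\Big(\frac{q_\ell+N_1}{q+N_1}-\frac{q_\ell+N_i}{q+N_i}\Big),$$
which has the sign of $q_\ell-q$. Hence $\Phi\le\Phi^*$. Equality forces $q=q_\ell$ and equality in (14) for all $\ell$ and $i$, which gives (5). This proves (a).

**Achievability for (b).** Take an arrangement of overlap $\varepsilon$, and label subcodebook $v$ by $A_v$. Let $v\in V_\ell$ and $\tau_v=\tau(\Pi_v)$. Elements with $\tau_v=0$ carry nothing.

Receiver $(v,3)$ recovers $U_v$ by (D1) if $R_{v,3}<\tau_vc_\ell(N_3)$. The receivers at level $N_1$ recover all codewords in order by (D2) if $\sum_jR_{v,j}<\tau_vc_\ell(N_1)$ for all $v$.

Receiver $(v,2)$ first recovers $U_u$ for each $u\in K_v$ by imitating receiver $(u,3)$. From (1),
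$$S_{m+1}=(1-\alpha_m)S_m+\sum_{u\in V_m}U_u.$$
So $S_\ell$ is a combination of the earlier $U_u$ with scalar coefficients in $[0,1]$. The receiver forms an estimate $\hat S$ of $\Pi_vS_\ell$ by omitting the conflicting terms. Each $U_u$ has covariance at most $P\Pi_u$, so the error has energy $O(d\varepsilon)$, with a constant independent of $d$.

The receiver estimates $U_v$ by $\alpha_\ell\hat S+\beta(\Pi_vY-\hat S)$, where $Y$ is its output and $\beta=P_\ell/(q_{\ell-1}+N_2)$. The error energy is
$$d\tau_vP_\ell\frac{q_\ell+N_2}{q_{\ell-1}+N_2}+O(d\varepsilon).$$
By (2) and the Gaussian entropy bound, it decodes if $R_{v,2}+R_{v,3}<\tau_vc_\ell(N_2)-O(\varepsilon)$.

Let $\varepsilon\to0$. For every $(\tau_v)\in\mathcal T(\mathcal S)$, the tuple defined by $\sum_{j\ge i}R_{v,j}=\tau_vc_\ell(N_i)$, $i=1,2,3$, lies in $\mathcal C$. It satisfies (5) and maps to $(\tau_v)$.

**Converse for (b).** Take a sequence of codes for a tuple $R\in\mathcal C$ satisfying (5). Equality in (14) and Lemma 1(a) give
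$$f_\emptyset(\gamma)=C(P\gamma)\ \text{ on }(0,\gamma_1],\qquad f_{V_{\le\ell}}(\gamma)=C(q_\ell\gamma)\ \text{ on }[\gamma_3,\gamma_1]. \tag{15}$$

*Step 1: The weakest receivers split the codeword.* Let $W$ be an output at level $N_3$. Lemma 1(b) gives $\lim I(A_v;W)/n\ge R_{v,3}$. By independence of the messages and (5),
$$\sum_vI(A_v;W)\le I(A_V;W)\le nC(P\gamma_3)=n\sum_vR_{v,3}.$$
Therefore $\mathrm{TC}(A_V\mid W)=o(n)$, and
$$f_S(\gamma_3)-f_{S\cup\{v\}}(\gamma_3)=R_{v,3}\qquad\text{whenever }v\notin S. \tag{16}$$

Put $a_v=E[X\mid W,A_v]-E[X\mid W]$ and $a_T=\sum_{v\in T}a_v$. Lemma 4 applies at $\gamma_3$ by (15). It gives
$$E[a_v\mid W,A_{V\setminus\{v\}}]\approx0,\qquad X-E[X\mid W,A_S]\approx a_{V\setminus S}. \tag{17}$$
The second relation follows from its case $S=\emptyset$ by conditioning on $(W,A_S)$ and using the first.

The increment $f_S(\gamma_3+\delta)-f_S(\gamma_3)$ is the profile of $X$ given $(W,A_S)$, evaluated at $\delta$. Use (17), Lemma 2(a) and $I(A_S;A_{V\setminus S}\mid W)=o(n)$ to obtain
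$$f_S(\gamma_3+\delta)-f_S(\gamma_3)=\text{the profile of }a_{V\setminus S}\text{ given }W,\text{ at }\delta. \tag{18}$$

*Step 2: Every layer is white.* Define
$$t_i=\frac1{\gamma_i-\gamma_3}\ \ (i=1,2),\qquad s_\ell=\frac{q_\ell}{1+q_\ell\gamma_3},\qquad p_\ell=s_{\ell-1}-s_\ell>0,$$
and put $\xi_\ell=a_{V_\ell}$ and $\eta_\ell=a_{V_{>\ell}}$.

Lemma 4, applied to the two blocks $A_{V_{\le\ell}}$ and $A_{V_{>\ell}}$, shows that $f_{V_{\le\ell}}$ is differentiable at $\gamma_3$. So (6), (15) and (17) give $\|\eta_\ell\|^2\to s_\ell$ and $\|\xi_\ell\|^2\to p_\ell$. By (15) and (18), $\eta_\ell$ is $(s_\ell,t_1)$-white given $W$.

Write $\mathsf h(\zeta;t)=h(\zeta+\sqrt tZ\mid W)/n$. If a signal $\zeta$ is a function of $(W,A_{V_{\le\ell}})$, then $I(\eta_\ell;\zeta\mid W)=o(n)$. Lemma 2(b) gives
$$\mathsf h(\zeta+\eta_\ell;t)=\mathsf h(\zeta;t+s_\ell)+o(1)\qquad(t>t_1). \tag{19}$$
Take $\zeta=\xi_\ell$, and recall that $\xi_\ell+\eta_\ell=\eta_{\ell-1}$. This shows that $\xi_\ell$ is $(p_\ell,t)$-white given $W$ for every $t>t_1+s_\ell$. Now
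$$t_2-t_1=\frac{\gamma_1-\gamma_2}{(\gamma_1-\gamma_3)(\gamma_2-\gamma_3)}>N_2-N_1\ge q_1\ge s_1.$$
Fix $t_*$ with $t_1+s_1<t_*<t_2$. Then every $\xi_\ell$ is $(p_\ell,t_*)$-white given $W$.

*Step 3: The middle receivers lose nothing to interference.* Let $v\in V_\ell$ and $K_v\subseteq S\subseteq V_{<\ell}$. Lemma 1(b) and independence of the messages give
$$R_{v,2}+R_{v,3}\le f_S(\gamma_2)-f_{S\cup\{v\}}(\gamma_2)\le f_{V_{<\ell}}(\gamma_2)-f_{V_{<\ell}\cup\{v\}}(\gamma_2).$$
By independence again, the right sides sum over $v\in V_\ell$ to at most $f_{V_{<\ell}}(\gamma_2)-f_{V_{\le\ell}}(\gamma_2)=c_\ell(N_2)$. The left sides sum to $c_\ell(N_2)$ by (5). So equality holds throughout.

Subtract (16), and apply (18) and (19). With $\theta_\ell=t_2+s_\ell$, we obtain
$$\mathsf h(a_D+\xi_\ell;\theta_\ell)-\mathsf h(a_D+\xi_\ell-a_v;\theta_\ell)\to R_{v,2} \tag{20}$$
for every set $D$ of earlier elements that conflict with $v$.

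*Step 4: Every layer is divided into subspaces.* Put $Y=\xi_\ell+\sqrt{\theta_\ell}Z$. Since $\mathrm{TC}(A_V\mid W)=o(n)$, the case $D=\emptyset$ of (20) says that $I(a_v;Y\mid W)/n\to R_{v,2}$. Moreover,
$$\sum_{v\in V_\ell}R_{v,2}=c_\ell(N_2)-c_\ell(N_3)=C(p_\ell/\theta_\ell)=\lim I(\xi_\ell;Y\mid W)/n. \tag{21}$$
By (8), $\mathrm{TC}((a_v)_{v\in V_\ell}\mid W,Y)=o(n)$. Together with (17) and Step 2, this verifies the hypotheses of Lemma 5 for $a=a_v$, $b=\xi_\ell-a_v$ and $\theta=\theta_\ell$. We obtain variables $Q_v$ and projections $\Pi_v$ with
$$a_v\approx\Pi_v\xi_\ell. \tag{22}$$

Draw the $Q_v$ independently given $(W,A_V)$, and put $W'=(W,(Q_v)_{v\in V})$. All the $\Pi_v$ are functions of $W'$, and
$$I(A_V;W'\mid W)\le\sum_vI(a_v;Q_v\mid W)=o(n).$$
Hence (20) remains valid with $W'$ in place of $W$. Each $\xi_\ell$ also remains white given $W'$ and the messages of the other layers.

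By (7), a matrix $T$ that is determined by $W'$ and has bounded operator norm satisfies $\|T\xi_\ell\|^2=p_\ell\|T\|^2+o(1)$. Take $T=I-\sum_{v\in V_\ell}\Pi_v$ and use (22). This gives
$$\sum_{v\in V_\ell}\Pi_v\approx I. \tag{23}$$

*Step 5: Conflicting subspaces are orthogonal.* Let $u\in V_m$ conflict with $v\in V_\ell$, where $m<\ell$. Abbreviate $p=p_\ell$, $p'=p_m$ and $\theta=\theta_\ell$, and put
$$B_1=(\theta+p)I,\qquad B_0=B_1-p\Pi_v.$$
Substitute (22) in (20), using Lemma 2(a). Since $\theta>t_*$, Lemma 2(b) lets us replace first $\xi_\ell$ and then $\xi_m$ by independent Gaussian vectors. The cases $D=\emptyset$ and $D=\{u\}$ become
$$\frac1{2n}E\ln\frac{\det B_1}{\det B_0}\to R_{v,2},\qquad \frac1{2n}E\ln\frac{\det(B_1+p'\Pi_u)}{\det(B_0+p'\Pi_u)}\to R_{v,2}. \tag{24}$$
The first limit holds for every $v$, whether or not it has a conflict. With (21), it reads
$$E\tau(\Pi_v)\to\frac{R_{v,2}}{c_\ell(N_2)-c_\ell(N_3)}. \tag{25}$$

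We have $B_0^{-1}=B_1^{-1}+\frac{p}{\theta(\theta+p)}\Pi_v$ and $\det(B_j+p'\Pi_u)=\det B_j\cdot\det(I+p'\Pi_uB_j^{-1}\Pi_u)$. So the first logarithm in (24) exceeds the second by
$$\ln\det(I+\omega\Pi_u\Pi_v\Pi_u)\ge\ln(1+\omega)\operatorname{tr}(\Pi_u\Pi_v),\qquad \omega=\frac{pp'}{\theta(\theta+p+p')}>0.$$
The inequality holds because the eigenvalues of $\Pi_u\Pi_v\Pi_u$ lie in $[0,1]$. Therefore
$$E\tau(\Pi_u\Pi_v)\to0\qquad\text{for every conflict }\{u,v\}. \tag{26}$$

*Step 6: Rounding.* It remains to make (23) exact. Number the projections of one layer $\Pi_1,\dots,\Pi_k$, and let $T=\sum_j\Pi_j$. Then $\sum_{i\ne j}\|\Pi_i\Pi_j\|^2=E\tau(T^2-T)\to0$.

Put $H=\sum_jj\Pi_j$, so that $(H-jI)\Pi_j\approx0$. Assign each eigenvalue of $H$ to a nearest point of $\{1,\dots,k\}$, and let $\tilde\Pi_j$ be the resulting spectral projections. They sum to $I$. Every eigenvalue not assigned to $j$ is at least $1/2$ away from $j$, so $(I-\tilde\Pi_j)\Pi_j\approx0$. Hence
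$$\tilde\Pi_j\approx\tilde\Pi_jT\approx\tilde\Pi_j\Pi_j\approx\Pi_j.$$

Doing this in every layer gives a random arrangement that satisfies (25) and (26). By the law of large numbers, a direct sum of sufficiently many independent samples has normalized traces and overlap arbitrarily close to their expectations. The limit in (25) therefore belongs to $\mathcal T(\mathcal S)$. ∎
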